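\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{remark}{\bf Remark}
\newtheorem{example}{\bf Example}
\newcommand{\eop}{\hspace*{\fill}$\Box$\par\medskip}

\begin{document}
\title{A Case-Free Proof of the Two-Agent Theorem for
Predictor-Corrector Collision Avoidance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
This paper gives a short proof of the theorem of Santillo and Jankovic on two
non-communicating agents that both run the Predictor-Corrector for Collision
Avoidance (PCCA). If the constraint coefficients and the baseline controls are
bounded, so are the disturbance estimates. If the baseline controls also have
bounded derivatives and the agents start in the reduced admissible set, any
violation of the barrier is at most of the order of the sampling time, and that
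set is forward invariant in the fast-sampling limit. The original proof goes
twice through the four combinations of active and inactive constraints. Here,
each of the two case analyses is replaced by one scalar inequality. The proof
also covers the motion between samples and does not presuppose that the agents
stay apart.
\end{abstract}

\section{Introduction}
\noindent
Two vehicles or robots that cannot exchange messages can still coordinate by
watching each other. Under the PCCA controller of Santillo and Jankovic
\cite{sj}, each agent solves a Quadratic Program (QP) for the accelerations of
both, subject to a Control Barrier Function (CBF) constraint. It applies its own
part of the solution and uses its error in predicting the other part as a
disturbance estimate at the next sample. The main theorem of \cite{sj}
(Theorem~2 there) gives conditions under which these estimates stay bounded and
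the two separately computed actions nearly satisfy the joint constraint.

An earlier way of sharing a CBF constraint is the reciprocal policy of Wang,
Ames, and Egerstedt \cite{wang}. Each agent enforces a preassigned share, and the
joint constraint is recovered by adding the two inequalities. In PCCA the shares
depend on the estimates, so they have dynamics of their own.

The analysis in \cite{sj} divides these dynamics into four cases, according to
which of the two QP constraints are active. Boundedness is obtained directly in
one case, from a Lyapunov function in two others, and from a state-dependent
change of coordinates in the fourth. A further argument deals with switching. The
four cases are then examined again for constraint adherence. Subsequent work
addresses feasibility and liveness \cite{js,jsw}, and \cite{js} refers to
\cite{sj} for the two-agent guarantee. We know of no other proof of it.

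A separate line of work concerns CBF controllers with a zero-order hold. The
drift of the constraint between samples is estimated in \cite{cortez,breeden},
and invariance of a slightly enlarged set is studied in \cite{bahati}. In
\cite{sj} the constraint is checked at the samples only.

The proof below rests on one observation. Each QP shifts its agent's baseline
control along the line of centers by a nonnegative amount, $c_1$ or $c_2$. The
relative motion is driven by $c_1+c_2$, and both estimates are driven by
$c_1-c_2$. This is used as follows:
\begin{enumerate}
\item The inequality $|c_1-c_2|\le\max\{c_1,c_2\}$ gives a scalar recursion with
gain $1/2$ for the size of the estimates. It replaces the first case analysis,
including the Lyapunov function, the coordinate change, and the switching
argument.
\item The inequality $\max\{0,x\}\ge x$, applied to $c_1+c_2$, gives constraint
adherence at the samples. It replaces the second case analysis. Adding the two
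agents' constraints is the idea of \cite{wang}, and \cite{sj} uses it when both
are inactive. The point here is that it works regardless of which are active.
\item The recursion in item 1 also bounds the applied control. A drift estimate
of the kind used in \cite{cortez,breeden} then covers the time between samples.
The separation of the agents, which the proof in \cite{sj} takes as given, is not
assumed.
\end{enumerate}
Throughout there are two agents and both run PCCA. The separate result of
\cite{sj} on a non-interacting agent (Proposition~1 there) is not treated.

Section \ref{sec:cbf} recalls the one fact about barrier functions that is
needed. Section \ref{sec:agents} describes the agents and the controller, and
then states and proves the theorem. Section \ref{sec:ex} works out two examples
on the effect of sampling.

\medskip\noindent
{\bf Notation:} $\|\cdot\|$ is the Euclidean norm and $\Delta t>0$ is the
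sampling time. For an integer $k$, $x(k)$ is the value of the signal $x$ at
$t=k\Delta t$. Signals that jump at the samples are taken to be right-continuous.

\section{Second-Order Control Barrier Functions}\label{sec:cbf}
\noindent
This section recalls the treatment of barriers of relative degree two from
\cite{nguyen,xu}. Fix $\lambda_1,\lambda_2>0$, and let $l_1=\lambda_1+\lambda_2$
and $l_0=\lambda_1\lambda_2$. For a barrier function $h$ evaluated along a
trajectory, set
\[
\psi=\dot h+\lambda_1h,\qquad F=\ddot h+l_1\dot h+l_0h .
\]
The barrier constraint is $F\ge0$, and the reduced admissible set is
$\mathcal C^*=\{h\ge0,\ \psi\ge0\}$. The following standard estimate allows for a
small violation of the constraint.

\medskip
\begin{lemma}\label{lem}
Let $h$ be $C^1$ and piecewise $C^2$ on a time interval starting at $0$, with
$h(0)\ge0$ and $\psi(0)\ge0$. Suppose that $F\ge-L$ for $t<\tau$ and
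$F\ge-\varepsilon$ for $t\ge\tau$, where $L,\tau,\varepsilon\ge0$. Then, on that
interval,
\[
\psi\ge-\delta,\quad h\ge-\delta/\lambda_1,\quad
\text{where }\ \delta=L\tau+\varepsilon/\lambda_2 .
\]
\end{lemma}

\noindent{\bf Proof:}
Since $\dot\psi+\lambda_2\psi=F$ and $\dot h+\lambda_1h=\psi$, variation of
constants gives first
$\psi(t)\ge\int_0^te^{-\lambda_2(t-s)}F(s)\,ds\ge-\delta$ and then
$h(t)\ge\int_0^te^{-\lambda_1(t-s)}\psi(s)\,ds\ge-\delta/\lambda_1$.
\eop

With $\tau=\varepsilon=0$, this is forward invariance of $\mathcal C^*$ under
$F\ge0$.

\section{Two Interacting Agents Without Communication}\label{sec:agents}
\noindent
The model and the controller in this section are those of \cite{sj}. The agents
are discs of radius $r_0>0$ whose centers are planar double integrators with
accelerations $u_1$ and $u_2$. Their baseline (preferred) accelerations are
$u_{01}$ and $u_{02}$. Write $u=u_1-u_2$ and $u_0=u_{01}-u_{02}$. The relative
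position $\xi$ and velocity $v$ obey
\begin{equation}\label{plant}
\dot\xi=v,\qquad \dot v=u .
\end{equation}
The barrier function is $h=\xi^T\xi-r^2$, with $r\ge2r_0$. Thus $F=a+bu$, where
\begin{equation}\label{ab}
a=2v^Tv+2l_1\xi^Tv+l_0h,\qquad b=2\xi^T .
\end{equation}
Agent 1 does not know $u_{02}$ and keeps a disturbance estimate $\hat w_2$ for
agent 2. Likewise, agent 2 keeps $\hat w_1$.

\medskip\noindent
{\bf PCCA QP} (agent 1): Minimize $\|u_{11}-u_{01}\|^2+\|u_{12}\|^2$ subject to
$a+b(u_{11}-u_{12}-\hat w_2)\ge0$.

\medskip\noindent
{\bf PCCA QP} (agent 2): Minimize $\|u_{21}\|^2+\|u_{22}-u_{02}\|^2$ subject to
$a+b(u_{21}+\hat w_1-u_{22})\ge0$.

\medskip
At the unconstrained minimizers, the left-hand sides of the two constraints are
\begin{equation}\label{mu}
\mu_1=a+b(u_{01}-\hat w_2),\quad \mu_2=a+b(\hat w_1-u_{02}).
\end{equation}
For $\xi\ne0$, each QP is a projection onto a half-space with normal $(b,-b)$.
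With
\begin{equation}\label{c}
n=\frac{b^T}{\|b\|},\qquad c_i=\frac{\max\{0,-\mu_i\}}{2\|b\|}\ \ge0,
\end{equation}
the solutions are therefore
\begin{equation}\label{law}
\begin{aligned}
u_{11}^*&=u_{01}+c_1n, &\quad u_{12}^*&=-c_1n,\\
u_{21}^*&=c_2n, & u_{22}^*&=u_{02}-c_2n .
\end{aligned}
\end{equation}
At each sample, agent $i$ applies $u_i=u_{ii}^*$ and holds it until the next one.
The estimates start from arbitrary values and are updated by
\begin{equation}\label{upd}
\begin{aligned}
\hat w_1(k+1)&=u_{11}^*(k)-u_{21}^*(k),\\
\hat w_2(k+1)&=u_{22}^*(k)-u_{12}^*(k).
\end{aligned}
\end{equation}
A solution continues unless $\xi=0$ at some sample. Bounds on signals refer to
the whole interval on which the solution exists.

The following is Theorem 2 of \cite{sj}, with its conventions made explicit (see
Remark \ref{rem:reading}).

\medskip
\begin{theorem}\label{thm}
The closed loop (\ref{plant})--(\ref{upd}) has these properties.
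\begin{enumerate}
\item Each agent's control law is locally Lipschitz in all its arguments wherever
$\xi\neq0$.
\item For $k\ge1$,
\begin{equation}\label{diff}
\hat w_1(k)-\hat w_2(k)=u_{01}(k-1)-u_{02}(k-1).
\end{equation}
If $|a|\le A$, $\|b\|\le B$, and $\|u_{0i}\|\le U$ for $i=1,2$, then $\hat w_1$
and $\hat w_2$ are bounded. If also $\|b\|\ge\beta_0>0$, the bound can be chosen
independent of $\Delta t$.
\item For $k\ge1$,
\begin{equation}\label{sample}
F(k)\ge\tfrac12\,b(k)\,[u_0(k)-u_0(k-1)] .
\end{equation}
Suppose that the bounds $A,B,U$ hold, that $\|\dot u_{0i}\|\le M$ for $i=1,2$,
and that the initial state is in $\mathcal C^*$. There are $K,\Delta t^*>0$,
depending only on $A,B,U,M,r,\lambda_1,\lambda_2$ and the initial estimates, such
that for $\Delta t\le\Delta t^*$ the solution exists for all $t\ge0$ and
\begin{equation}\label{safe}
\psi(t)\ge-K\Delta t,\qquad h(t)\ge-K\Delta t/\lambda_1 .
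\end{equation}
In particular, $\mathcal C^*$ is forward invariant in the fast-sampling limit: as
$\Delta t\to0$ with these data fixed, every limit point of $(\xi(t),v(t))$ lies
in $\mathcal C^*$.
\end{enumerate}
\end{theorem}

\medskip\noindent
{\bf Proof:} {\bf Part 1} -- For $b\ne0$, the formulas (\ref{ab})--(\ref{law})
are compositions of smooth maps and the Lipschitz map $x\mapsto\max\{0,x\}$.

\smallskip\noindent
{\bf Part 2} -- By (\ref{law}) and (\ref{upd}),
\begin{align}
u(k)&=u_0+(c_1+c_2)\,n, \label{sum}\\
\hat w_i(k+1)&=u_{0i}+(c_1-c_2)\,n,\quad i=1,2, \label{dif}
\end{align}
with the right-hand sides taken at sample $k$. The last term of (\ref{dif}) does
not depend on $i$, which gives (\ref{diff}).

Let $W=\max_i\|\hat w_i\|$ and $c=\max_ic_i$. The $c_i$ are nonnegative, so
$|c_1-c_2|\le c$. By (\ref{mu}) and (\ref{c}), $2c\le A/\|b\|+U+W$. Hence, at any
sample with $\|b\|\ge\beta_0$,
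\begin{equation}\label{contr}
W(k+1)\le U+c(k)\le\tfrac12W(k)+\tfrac12(3U+A/\beta_0).
\end{equation}
Put $\bar W=\max\{W(0),\,3U+A/\beta_0\}$. If $\|b\|\ge\beta_0$ at the samples
$0,\dots,k$, induction shows that all three members of (\ref{contr}) are at most
$\bar W$. Together with (\ref{sum}), this gives
\begin{equation}\label{unif}
W(k+1)\le\bar W,\qquad \|u(k)\|\le2\bar W .
\end{equation}

Without a lower bound on $\|b\|$, we use the plant instead. By (\ref{ab}) and
$h\ge-r^2$, we have $2\|v\|^2\le A+l_1B\|v\|+l_0r^2$. So $\|v\|\le V$ for some
$V$ independent of $\Delta t$, and
$\|u(k)\|=\|v(k+1)-v(k)\|/\Delta t\le2V/\Delta t$. By (\ref{sum}),
$c\le\|u-u_0\|$, and therefore $W(k+1)\le U+c(k)\le3U+2V/\Delta t$.

\smallskip\noindent
{\bf Part 3} -- Let $k\ge1$. By (\ref{mu}) and (\ref{diff}), at sample $k$ we
have $\mu_1+\mu_2=2a+b[u_0(k)+u_0(k-1)]$. Since $\|b\|c_i\ge-\mu_i/2$,
(\ref{sum}) gives
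\begin{align*}
F(k)&=a+bu_0(k)+\|b\|(c_1+c_2)\\
&\ge a+bu_0(k)-\tfrac12(\mu_1+\mu_2)\\
&=\tfrac12\,b\,[u_0(k)-u_0(k-1)] .
\end{align*}
This is (\ref{sample}). Under the stated bounds it yields $F(k)\ge-BM\Delta t$.

It remains to account for the hold. Let $N$ be the first index with
$\|\xi(N)\|<r/2$, or $N=\infty$ if there is none. Note that $N\ge1$ because
$h(0)\ge0$. On $[0,N\Delta t)$ we have $\|\xi\|\le B/2$, $\|v\|\le V$ and, by
(\ref{unif}) with $\beta_0=r$, $\|u\|\le2\bar W$. Between samples $u$ is
constant, so $F$ and $\dot F$ are fixed polynomials in $(\xi,v,u)$. Both are thus
bounded in magnitude by some $L>0$ that depends only on the data listed in the
theorem. Consequently, on $[0,N\Delta t)$,
\[
F(t)\ge\begin{cases}-L, & t<\Delta t,\\ -(BM+L)\Delta t, & t\ge\Delta t.\end{cases}
\]
Lemma \ref{lem} gives (\ref{safe}) on this interval, with
$K=L+(BM+L)/\lambda_2$. Let $\Delta t\le\Delta t^*=3\lambda_1r^2/(4K)$. If $N$
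were finite, continuity would give $h(N)\ge-3r^2/4$, that is,
$\|\xi(N)\|\ge r/2$, contrary to the choice of $N$. So $N=\infty$ and
(\ref{safe}) holds for all $t\ge0$. The last assertion follows because $h$ and
$\psi$ are continuous functions of $(\xi,v)$.
\eop

\begin{remark}\label{rem:reading}
Three conventions in the statement of \cite[Theorem 2]{sj} have been spelled out.

First, Lipschitz continuity is local. No single constant works on all of
$\xi\ne0$: with $v=u_{01}=\hat w_2=0$, $c_1\to\infty$ as $\xi\to0$.

Second, the initial state lies in $\mathcal C^*$, the set whose invariance is
considered in the proof in \cite{sj}.

Third, \cite{sj} asserts invariance when sampling is so fast that the change of
the baseline controls over one step can be neglected, and it identifies the
constraint at the samples with the constraint at all times. Under that convention
(\ref{sample}) reads $F\ge0$, and Lemma~\ref{lem} with $\tau=\varepsilon=0$ gives
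the invariance. Estimate (\ref{safe}) is what holds when nothing is neglected.
Example~\ref{ex1} shows that, at a fixed $\Delta t>0$, even constant baseline
controls do not give exact invariance.
\end{remark}

\medskip
\begin{remark}
The identities (\ref{dif}) and (\ref{diff}) are also the starting point in
\cite{sj}. The rest of the proof there, which takes $\|b\|\ge4r_0$ as given and
works at the samples, is replaced by (\ref{contr}) and (\ref{sample}). The last
paragraphs of Parts 2 and 3 serve only to remove these two simplifications. The
bound $F(k)\ge-BM\Delta t$ halves the one in \cite[Remark 1]{sj}. With a radius
margin $r>2r_0$, and under the assumptions of Part 3, (\ref{safe}) excludes
contact at all times once $\Delta t\le\Delta t^*$ and
$K\Delta t<\lambda_1(r^2-4r_0^2)$.
\end{remark}

\section{Illustrative Examples}\label{sec:ex}
\noindent
Besides the variation of the baseline controls, the constant $K$ accounts for two
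sources of error: the hold and the initial estimates. The examples below isolate
them. In both, $r=1$, $\xi(0)=[1,0]^T$, and the baseline controls are constant.
Only the first sampling interval is involved, so it does not matter how the
baseline controls are continued afterwards.

\medskip
\begin{example}[Two Agents Passing]\label{ex1}
Take $v(0)=[0,1]^T$, $u_{01}=-u_{02}=-\frac12[1,1]^T$, and $\hat w_i(0)=u_{0i}$.
Then $h(0)=\psi(0)=0$, so the initial state is in $\mathcal C^*$. Also $a=2$ and
$bu_0=-2$, so $\mu_1=\mu_2=0$. Both agents apply their baseline controls, and
$F(0)=0$. During the first interval,
\[
\xi(t)=\big[\,1-\tfrac12t^2,\ t-\tfrac12t^2\,\big]^T,\qquad
h(t)=-t^3+\tfrac12t^4 .
\]
Thus $h<0$ at the next sample for every $\Delta t\in(0,2)$. The hold alone takes
the state out of $\mathcal C^*$.
\end{example}

\medskip
\begin{example}[Two Agents Head-On]\label{ex2}
Take $v(0)=0$, $u_{01}=-u_{02}=[-1,0]^T$, and $\hat w_i(0)=0$. Again
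$h(0)=\psi(0)=0$. Now $a=0$ and $\mu_1=\mu_2=-2$, so $c_1=c_2=\frac12$,
$u=[-1,0]^T$, and $F(0)=-2$ for every $\Delta t$. During the first interval
$h(t)=-t^2+\frac14t^4$, and at its end $\psi=-2\Delta t+\mathcal O(\Delta t^2)$.
The first sample, at which neither agent has yet observed the other, therefore
contributes an error of first order in $\Delta t$.
\end{example}

\section{Conclusions}
\noindent
The two-agent PCCA theorem of \cite{sj} can be proved without asking which
constraints are active. The estimates depend on the difference of two nonnegative
corrections and the motion depends on their sum, and one elementary inequality
handles each. Under the boundedness assumptions of the theorem, and from an
initial state in $\mathcal C^*$, the same inequalities keep any barrier violation
of the order of the sampling time, both at and between the samples. The argument
uses the fact that there is a single constraint, and it makes no claim about
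three or more agents.

\end{document}
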